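# The Efficiency-Regret Pareto Frontier for Online Learning of Pure Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner competing with the best *pure* quantum state in dimension $d$ can obtain regret $\tilde O(d)$ in exponential time, or $\tilde O(d^2)$ in polynomial time by ignoring purity. We study what lies in between. For every $k\le d$ we give a deterministic algorithm, SIEVE, with regret $\tilde O(d^2/k)$ and running time $\exp(\tilde O(k))$. Measurements and outcomes may be adversarial. The result covers the square loss, the log loss with bounded gradients, and all other Lipschitz exp-concave losses. Conversely, any polynomial improvement would refute random systems of quadratic equations below the threshold predicted by Hsieh and Kothari. If that prediction holds, the optimal regret in time $2^{O(d^\delta)}$ is $d^{2-\delta+o(1)}$ for every $\delta\in(0,1)$. The algorithm extends to low-rank states, and both bounds extend to joint measurements of several copies.

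**Keywords:** Online Learning, Quantum Learning, Sum of Squares, Computational Trade-offs

## 1. Introduction

In online learning of quantum states (Aaronson et al., 2018), a learner repeatedly announces a $d\times d$ density matrix and is scored on how well it predicts the outcome of a measurement. With the log loss and diagonal matrices, this is online portfolio selection (Cover, 1991). Zimmert, Agarwal and Kale (2022) gave efficient algorithms with polylogarithmic regret for both problems, BISONS and Schrödinger's-BISONS. Their guiding question was how much regret must be given up in exchange for computational efficiency.

For portfolios and mixed states, polynomial time has since turned out to suffice for the optimal order of regret. We ask the same question when the comparator is a pure state $uu^*$. Pure states have $O(d)$ parameters, so exponential weights over a net has regret $O(d\log T)$. The net is exponentially large, however, and the known efficient algorithms with logarithmic regret pay for all $d^2$ dimensions of the convex hull.

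Our main result is an algorithm that interpolates between these extremes. For any $k\le d$, SIEVE has regret $O((d^2/k)\log^2T)$ and runs in time $\exp(O(k\log^2T))$. To our knowledge, no algorithm running in time $2^{d^{1-\Omega(1)}}$ was known to achieve regret $d^{2-\Omega(1)}\operatorname{polylog}T$ for arbitrary measurements. This result is unconditional. For the log loss it needs a bound on the gradients, which BISONS does not.

Our second result is a matching conditional lower bound. Hsieh and Kothari (2022) refute about $d^2/k$ random quadratic equations in time $\exp(\tilde O(k))$, and give evidence that this is optimal. We show that a learner with regret $\mathcal R$ refutes systems with slightly more than $\mathcal R$ equations. If their threshold is correct, then adaptive measurements and adversarial outcomes have the same exponents as random equations, and the frontier is
$$\text{regret}\times\log(\text{time})=d^{2+o(1)}.$$

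| Algorithm | Regret against pure states | Time per round |
|---|---|---|
| Schrödinger's-BISONS† | $d^3\log^2T$ | $\mathrm{poly}(d,\log T)$ |
| VB-FTRL† | $d^2\log T$ | $\mathrm{poly}(d,T)$ |
| Online Newton Step | $d^2\log T$ | $\mathrm{poly}(d)$ |
| **SIEVE (Theorem 1)** | $(d^2/k)\log^2T$ | $\exp(O(k\log^2T))$ |
| Exponential weights on a net | $d\log T$ | $\exp(O(d\log T))$ |
| **Conditional lower bound (Corollary 7)** | $d^{2-\delta-o(1)}$ | $2^{O(d^\delta)}$ |

*Table 1: Orders of regret for the log loss with bounded gradients. A dagger marks algorithms that do not need the gradient bound.*

**Related work.** For portfolios, VB-FTRL attains regret $O(d\log T)$ in polynomial time (Jézéquel et al., 2022), and Jouanne et al. (2026) make the cost per round independent of $T$. For mixed states, Tseng et al. (2023) obtain $O(d^2\log T)$, and the exponent of $d$ is optimal (Li and Tseng, 2026). Meyer et al. (2025) show that purity does not help under the absolute loss, which has no curvature.

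Subexponential trade-offs are known for refuting random and semirandom constraint satisfaction problems (Raghavendra et al., 2017; Guruswami et al., 2022). The closest results to ours are those of Hsieh and Kothari (2022), for random polynomial equations, and Ünal (2023), who distinguishes the exact outputs of any fixed low-degree polynomial map from random strings. Both count dimensions of spaces of polynomials, and so do we. What we add is an analytic version of this count that tolerates noise and adaptivity. Turning a learner into a refuter follows Daniely et al. (2013) and Kothari and Livni (2018).

**Notation.** We write $\langle A,C\rangle=\operatorname{Tr}(A^*C)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|x|$ is the Euclidean norm. A *form* is a homogeneous polynomial in $x\in\mathbb R^n$. It is *SOS* if it is a sum of squares of real forms; sums and products of SOS forms are SOS. The notation $\tilde O$ hides powers of $\log(dT)$. Running times count operations on real numbers, including eigendecompositions.

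## 2. Problem setting

Let $\mathcal A$ be the set of positive semidefinite Hermitian $d\times d$ matrices of trace one. In round $t=1,\dots,T$ the learner plays $X_t\in\mathcal A$, observes a loss function $f_t$, and suffers $f_t(X_t)$. Its regret against pure states is
$$\operatorname{Reg}=\sum_{t=1}^Tf_t(X_t)-\min_{u\in\mathbb C^d,\ |u|=1}\ \sum_{t=1}^Tf_t(uu^*).$$

**Assumption 1.** For a known $\beta>0$, each $f_t$ is differentiable, $e^{-\beta f_t}$ is concave, and $\|\nabla f_t\|\le 1/(2\beta)$ on $\mathcal A$.

There are two main examples.

- The square loss $(\langle E_t,X\rangle-o_t)^2$, with any $0\preceq E_t\preceq I$ and $o_t\in[0,1]$, has $\beta=1/4$.
- The log loss $-\log\langle R_t,X\rangle$, with $R_t\succ0$ of condition number at most $G$, has $\beta=1/(2G)$. Any two-outcome measurement with a constant probability of readout error has $G=O(1)$.

For $X\in\mathcal A$ put $V_t(X)=\beta\big(\langle\nabla f_t(X),X\rangle I-\nabla f_t(X)\big)$. Then $\|V_t(X)\|\le1$ and $\langle V_t(X),X\rangle=0$. Concavity gives $e^{-\beta f_t(Z)}\le e^{-\beta f_t(X)}(1+\langle V_t(X),Z\rangle)$ for $Z\in\mathcal A$. Since $\log(1+v)\le v-v^2/4$ on $(-1,1]$,
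$$\beta\big(f_t(X)-f_t(Z)\big)\le\varphi\big(\langle V_t(X),Z\rangle\big),\qquad\varphi(v):=v-v^2/4.\tag{1}$$

## 3. Algorithm

Identify $u\in\mathbb C^d$ with $x\in\mathbb R^n$, where $n=2d$, and let $Z(x)=uu^*$. The entries of $Z(x)$ are forms of degree $D=2$. We keep $n$ and $D$ as symbols for use in Section 3.1.

Let $\mathbf m_j(x)$ be the vector of monomials of degree $j$, and let $N_j$ be its length. A real symmetric $N_j\times N_j$ matrix $P$ defines the form $P[x]=\mathbf m_j(x)^\top P\,\mathbf m_j(x)$. We call $P$ a *Gram matrix* of this form. Every real form of degree $2j$ has one, and it has a positive semidefinite one exactly when it is SOS.

Fix $k\ge1$ and write $N=N_k$ and $N'=N_{k+D}$. For a real form $v$ of degree $D$, define the $N'\times N$ matrix $M_v$ by $M_v^\top\mathbf m_{k+D}(x)=v(x)\,\mathbf m_k(x)$. Let $J=M_{|x|^D}$. The regret is governed by the ratio
$$\kappa:=\frac{N'}{N}=\prod_{i=1}^D\Big(1+\frac{n-1}{k+i}\Big)\le\Big(1+\frac nk\Big)^D.$$
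The parameters are
$$B=512\,\kappa\log(2\kappa T),\qquad\mu=\frac{64}{B},\qquad\varepsilon=\frac{\mu}{2TN},\qquad K=\big\lceil k\log(32nD^2T^2)\big\rceil .$$

The building block is a *run* (Algorithm 1). It starts in some round from a *seed* $S_0\succ0$ of size $N\times N$. It maintains a *multiplier* $S$ of the same size and a *certificate* $Q$ of size $N'\times N'$.

---
**Algorithm 1: a run with seed $S_0$**

**Initialize.** Among positive definite Gram matrices of $|x|^{2D}S_0[x]$, find one, $Q^\circ$, whose log-determinant is within $1$ of the maximum. Set $S\leftarrow S_0$ and $Q\leftarrow B\,JS_0J^\top+Q^\circ$.

**In each round $t$:**

1. *Center.* Let $W=B\,Q^{-1/2}JSJ^\top Q^{-1/2}+\mu I$. Let $U$ be the orthogonal projection of $W$ onto the subspace $\{Q^{-1/2}PQ^{-1/2}:P[x]\equiv0\}$. If $\|U\|_F>\varepsilon$, set
$$Q\leftarrow Q+\frac{\varepsilon}{8\|U\|_F}\,Q^{1/2}UQ^{1/2},$$
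call CLIP, and repeat this step.

2. *Predict.* Define a linear functional on forms of degree $2(k+D)$ by $\mathcal L(P[x])=\langle W-U,\,Q^{-1/2}PQ^{-1/2}\rangle$. Record $S_t=S$. Applying $\mathcal L$ entrywise, predict
$$\hat X_t=\frac{\mathcal L\big(S[x]\,|x|^D\,Z(x)\big)}{\mathcal L\big(S[x]\,|x|^{2D}\big)}.$$

3. *Update.* Observe $f_t$. Let $v_t(x)=\langle V_t(\hat X_t),Z(x)\rangle$ and $M=M_{v_t}$. Set
$$Q\leftarrow Q-\tfrac12\big(JSM^\top+MSJ^\top\big)+\tfrac14MSM^\top$$
and call CLIP.

**CLIP.** Let $C=B\,S^{1/2}J^\top Q^{-1}JS^{1/2}$ and set $S\leftarrow S^{1/2}\max(I,C)^{-1}S^{1/2}$, where the maximum acts on eigenvalues.

---

SIEVE simulates many runs, arranged in generations $0,\dots,K$. The only seed of generation $0$ is $I$. In each round, a new run starts from every available seed and inherits its generation. If a run has generation $g<K$, its multiplier $S_t$ becomes a seed of generation $g+1$, available from round $t$ on.

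The runs are combined by exponential weights with a Markov prior, as in Herbster and Warmuth (1998). A random path begins at the generation-$0$ run started in round 1. At the beginning of each round $t$ it moves as follows.

- *Retry.* With probability $1/T$, it moves to the run started in round $t$ from the same seed.
- *Commit.* Next, if its generation is below $K$, it moves with probability $1/T$ to the run started in round $t$ from the current run's $S_t$. This step repeats until no move is made.

The path then follows its current run for that round. SIEVE plays the average of the paths' predictions, with weights proportional to prior probability times $\exp(-\beta\cdot\text{past loss})$. Since the prior is Markov, one weight per run suffices.

**Theorem 1.** *Let $1\le k\le d$ and $T\ge2d$. On every loss sequence satisfying Assumption 1, SIEVE has regret*
$$\operatorname{Reg}=O\Big(\frac{d^2\log^2T}{\beta\,k}\Big)$$
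*against pure states. Its time and memory are $\exp(O(k\log^2T))$.*

The proof is in Section 4, with two lemmas deferred to Appendix A. Online-to-batch conversion gives a statistical consequence.

**Corollary 2.** *If the losses are i.i.d., the expected risk of $\frac1T\sum_tX_t$ exceeds that of the best pure state by $O(d^2\log^2T/(\beta kT))$. No further condition on the distribution of measurements is needed.*

**Runtime.** A run of generation $g$ is identified by $2g+1$ start and commit times. There are therefore at most $2T^{2K+1}=\exp(O(k\log^2T))$ runs. Appendix B shows that each takes time polynomial in $N'$, $K$ and $T$, and $N'\le n^{k+D}$.

### 3.1 Extension to low-rank states and several copies

A *polynomial family* of even degree $D$ is a map $Z(x)=\psi(x)\psi(x)^*$ with $\operatorname{Tr}Z(x)=|x|^D$, where the entries of the matrix $\psi(x)$ are complex forms of degree $D/2$ in $x\in\mathbb R^n$. The learner plays density matrices of the same size as $Z(x)$ and competes with $\{Z(x):|x|=1\}$. SIEVE applies unchanged.

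**Theorem 3.** *Fix $D$, and let $1\le k\le n\le T$ with $T\ge2$. Under Assumption 1, SIEVE has regret $O(\beta^{-1}n^Dk^{1-D}\log^2T)$ against any polynomial family of degree $D$. Its time and memory are $\exp(O(k\log^2T))$ times a polynomial in the size of $Z$.*

Theorem 1 is a special case, so we prove only Theorem 3. Two further cases are worth recording.

- States of rank at most $r$ have $n=2dr$ and $D=2$. The regret is $\tilde O(r^2d^2/(\beta k))$.
- Joint measurements on $p$ copies of a pure state have $Z=(uu^*)^{\otimes p}$ and $D=2p$. The regret is $\tilde O(d^{2p}/(\beta k^{2p-1}))$.

## 4. Overview of the Analysis

**Intuition for the regret bound.** By (1), it is enough to keep the polynomial $B-\sum_t\varphi(v_t(x))$ nonnegative on the sphere. Online Newton Step (Hazan et al., 2007) in effect does this with a sum of squares, and pays for each of the roughly $d^2$ directions in which $v_t$ can be new.

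A run first multiplies the $t$-th term by $S_t[x]$. The relevant directions are now the products of $v_t$ with forms of degree $k$. These lie in a space of dimension $N'$, and their cost is shared among the $N$ directions of the multiplier. An average direction therefore pays only for $\kappa\approx d^2/k^2$ dimensions. Directions that pay too much are shrunk by CLIP.

**Lemma 4.** *Every run is well defined and predicts density matrices. Its multipliers are nonincreasing in the semidefinite order, starting from $S_0$. For every round $t$ of the run and every unit vector $x$,*
$$\sum_{s\le t}S_s[x]\,\varphi(v_s(x))\le(B+1)\,S_0[x],\tag{2}$$
$$\tfrac1N\log\det S_t\ge\tfrac1N\log\det S_0-3,\tag{3}$$
*where the sum is over the rounds of the run.*

**Removing the weights.** Inequality (2) bounds the regret against $u$ only while the multiplier stays large near $u$. If the multiplier shrinks near $u$ faster than its determinant does, we have made a different kind of progress. This cannot happen often, because an SOS form with a large Gram determinant cannot be tiny throughout a neighbourhood.

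**Lemma 5.** *For every unit $u\in\mathbb R^n$ there is a probability measure $\nu$ on the unit vectors within angle $1/(2DT)$ of $u$ such that, for all $j$ and all $N_j\times N_j$ matrices $S\succ0$,*
$$\log\mathbb E_{x\sim\nu}S[x]\ \ge\ \tfrac1{N_j}\log\det S-j\log(32nD^2T^2).$$

Thus $\tilde O(k)$ commits suffice, each at a cost of $\tilde O(d^2/k^2)$ in regret.

**Proof of Theorem 3.** Fix a unit $u\in\mathbb R^n$. Take $\nu$ from Lemma 5 and write $\bar S=\mathbb E_\nu S[x]$. For a run, let $\Sigma_t=\sum_{s\le t}\varphi(v_s(u))$, with empty sums equal to zero. By (1), $\Sigma_t/\beta$ bounds the run's regret against $Z(u)$.

Consider the path that acts as follows at the beginning of round $t$. It retries if its current run has $\Sigma_{t-1}<-B$. It then commits for as long as its current run has $\bar S_t<e^{-4}\bar S_0$.

*The path commits at most $K$ times.* Let $\Xi(S)=\log\bar S-\frac1N\log\det S$. The first seed has $\Xi(I)\le0$, since $I[x]\le|x|^{2k}$. A retry keeps the seed. By (3), a commit lowers the seed's value of $\Xi$ by more than $4-3=1$. Lemma 5 gives $\Xi\ge-K$. So the path never needs a generation beyond $K$.

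*Each run followed by the path has small regret.* On a great circle, $v_s$ is a trigonometric polynomial of degree at most $D$ bounded by $1$. Bernstein's inequality gives $|v_s(x)-v_s(u)|\le1/(2T)$ on the support of $\nu$, and hence $|\varphi(v_s(x))-\varphi(v_s(u))|\le1/T$. Averaging (2) over $\nu$ yields
$$\sum_{s\le t}w_s\,\varphi(v_s(u))\le B+2,\qquad w_s:=\bar S_s/\bar S_0 .$$
The weights $w_s$ are nonincreasing and at most $1$. Let $t$ be the last round in which the path follows this run. Then $w_t\ge e^{-4}$, and $\Sigma_s\ge-B$ for all $s<t$. Summation by parts gives
$$B+2\ \ge\ w_t\Sigma_t+\sum_{s<t}(w_s-w_{s+1})\Sigma_s\ \ge\ w_t\Sigma_t-B .$$
Therefore $\Sigma_t\le e^4(2B+2)$. A run that is left by a retry even has $\Sigma_t<-B$.

*Aggregation.* A path with $j$ moves has prior probability at least $T^{-j}(1-1/T)^{2T}\ge T^{-j}/16$. By exp-concavity, $\beta$ times the loss of SIEVE exceeds $\beta$ times the loss of this path by at most $j\log T+3$. Each retry, together with the run it ends, contributes at most $\log T-B\le0$. At most $K+1$ other runs are followed. Hence
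$$\beta\sum_{t=1}^T\big(f_t(X_t)-f_t(Z(u))\big)\le(K+1)\,e^4(2B+2)+K\log T+3=O(k\kappa\log^2T).$$
Since $\kappa\le(2n/k)^D$, the theorem follows. ∎

**Comparison with Schrödinger's-BISONS.** CLIP is the matrix running maximum of Zimmert et al. (2022), applied to $S^{-1}$ and $BJ^\top Q^{-1}J$. They use it to build a linear bias on $d\times d$ matrices. Here it acts on polynomials and keeps the weights $S_t[x]$ monotone at every $x$ at once. Paying for a restart with negative regret also comes from their work and from Luo et al. (2018). Their learners can test the reset condition. Ours depends on the unknown $u$, so SIEVE tries all reset times, and Lemma 5 limits the depth of this search.

## 5. Lower bound

A *random system* of degree $D$ consists of equations $\langle G_i,x^{\otimes D}\rangle=c_i$ in $x\in\mathbb R^d$, where the $c_i$ and the entries of the tensors $G_i$ are independent standard Gaussians. A randomized algorithm *refutes* such systems if it outputs "infeasible" with probability $1-o(1)$ on a random system, and with probability $o(1)$ on every feasible system.

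**Assumption 2.** For all constants $D\ge2$ and $\delta,\gamma\in(0,1)$, no algorithm running in time $2^{O(d^\delta)}$ refutes random systems with $\lceil d^{\,D-(D-1)\delta-\gamma}\rceil$ equations.

This is the threshold proposed by Hsieh and Kothari (2022). They attain it up to logarithmic factors with the sum-of-squares hierarchy, and support it with a lower bound for low-degree polynomial tests. It remains unproved. The following reduction does not depend on it.

**Theorem 6.** *Let $p\ge1$, $q=d^p$ and $T\ge64q^2m$. Suppose a possibly randomized learner has expected regret at most $\mathcal R\ge0$ against the states $(uu^*)^{\otimes p}$ on every sequence of $T$ log losses with $I/4\preceq R_t\preceq3I/4$, or on every sequence of $T$ square losses. Then there is a test for systems of $m+1$ equations of degree $2p$ that runs the learner once, uses $\mathrm{poly}(q,T)$ further operations, and outputs "infeasible"*

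- *with probability $O((\mathcal R+1)/m)$ on every feasible system;*
- *with probability at least $1-me^{-q/2}-e^{-m/256}$ on a random system.*

**Proof.** We hide a random sign in each equation. Any solution of the system predicts these signs, whereas on a random system they are almost unpredictable.

*The test.* If $c=0$, stop without output. Otherwise, combine the equations using an orthonormal basis of $c^\perp$, and flatten the resulting tensors into $q\times q$ matrices $A_1,\dots,A_m$. For a random system, these have independent standard Gaussian entries. For a feasible system, some real unit vector $u$ satisfies $\langle A_i,Z\rangle=0$ for all $i$, where $Z=(uu^\top)^{\otimes p}$.

Draw independent uniform signs $y_i$ and set
$$C_i=A_i+\frac{y_i}{4\sqrt q}\,I,\qquad H_i=\frac{C_i+C_i^\top}{16\sqrt q},\qquad\theta=\frac1{32q}.$$
Stop without output if some $\|H_i\|>1/2$. Otherwise play $m$ blocks of $\ell=64q^2$ rounds, followed by constant losses. Note that $\ell\theta^2=1/16$.

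In each round $t$ of block $i$, draw a fresh sign $b_t$ with mean $\theta y_i$. Present the log loss with $R_t=(I+b_tH_i)/2$, or the square loss with $E_t=(I+H_i)/2$ and $o_t=(1+b_t)/2$.

Define the gain $g(b,h)=\log(1+bh)$ for the log loss and $g(b,h)=bh-h^2/2$ for the square loss. With $h=\langle H_i,X\rangle$, the loss of $X$ is a constant minus $g(b_t,h)$ in the first case, and a constant minus $g(b_t,h)/2$ in the second. Let $\Gamma$ be the learner's total gain. The test outputs "infeasible" if $\Gamma<m/64$.

If $|h|,|h^*|\le1/2$ and $b$ is a sign with mean $h^*$, then
$$\mathbb E\,e^{g(b,h)-g(b,h^*)}\le1,\qquad\mathbb E\,g(b,h^*)\ge\tfrac12(h^*)^2,\qquad|g(b,h^*)|\le2|h^*|.\tag{4}$$
For the log loss, the first statement is an identity and the second is Pinsker's inequality. For the square loss, the first is Hoeffding's lemma and the second is an identity.

*Feasible systems.* Condition on signs $y$ for which the test does not stop. Then $\langle H_i,Z\rangle=\theta y_i$ is exactly the mean of $b_t$. By (4), the total gain $\Gamma^*$ of $Z$ has mean at least $m/32$ and variance at most $m/4$. Chebyshev's inequality gives $\Pr(\Gamma^*<3m/128)=O(1/m)$.

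The regret bound gives $\mathbb E(\Gamma^*-\Gamma)\le2\mathcal R$. By (4), $\mathbb E\,e^{\Gamma-\Gamma^*}\le1$, so $\mathbb E(\Gamma-\Gamma^*)_+\le1$. Hence $\mathbb E(\Gamma^*-\Gamma)_+\le2\mathcal R+1$, and Markov's inequality gives $\Pr(\Gamma^*-\Gamma>m/128)=O((\mathcal R+1)/m)$. Outside these two events, $\Gamma\ge m/64$.

*Random systems.* The standard Gaussian bound $\Pr(\|A_i\|>3\sqrt q)\le e^{-q/2}$ shows that the test stops early with probability at most $me^{-q/2}$. Let $\mathcal E$ be the event that it does not stop early and $\Gamma\ge m/64$. This event depends only on the $C_i$, the $b_t$ and the learner's randomness.

Let $\mathbb P_0$ be the law under which the $C_i$ are standard Gaussian and the $b_t$ are independent fair signs. By (4) with $h^*=0$, we have $\mathbb P_0(\mathcal E)\le e^{-m/64}$. The blocks are independent under both laws, and the true law of block $i$ has density
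$$L_i=\mathbb E_y\Big[\exp\Big(\frac{y\operatorname{Tr}C_i}{4\sqrt q}-\frac1{32}\Big)\prod_t(1+y\theta b_t)\Big]$$
with respect to $\mathbb P_0$. For independent uniform signs $y,y'$,
$$\mathbb E_0L_i^2=\mathbb E_{y,y'}\big[e^{yy'/16}(1+yy'\theta^2)^\ell\big]\le\cosh(1/8)\le e^{1/128}.$$
By Cauchy–Schwarz, $\Pr(\mathcal E)\le(e^{m/128}e^{-m/64})^{1/2}=e^{-m/256}$. ∎

**Corollary 7.** *Fix $p\ge1$, $\delta\in(0,1)$ and $T=\lceil d^{\,c}\rceil$ with $c>4p$. Consider the square loss, or the log loss with $G=3$, against $p$ copies of a pure state. Let $\omega=2p-(2p-1)\delta$. Regret $\tilde O(d^{\,\omega})$ is achievable in time $2^{O(d^\delta)}$. Under Assumption 2, regret $O(d^{\,\omega-\gamma})$ is not achievable in that time for any $\gamma\in(0,1)$.*

**Proof.** For the upper bound, take $k=\lceil d^\delta/\log^2T\rceil$ in Theorem 3. For the lower bound, take $m+1=\lceil d^{\,\omega-\gamma/2}\rceil$ in Theorem 6. Both error probabilities then tend to zero. ∎

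For $p=1$ the exponent is $2-\delta$. The lower bound also applies to the unrestricted log loss, which contains the case $G=3$. Letting $\delta\to0$ shows that, under Assumption 2, the exponent $2$ of VB-FTRL is optimal in polynomial time even against pure states.

## 6. Conclusion

Online learning of pure states admits a continuous trade-off: time $\exp(\tilde O(k))$ reduces the regret by a factor of about $k$, all the way from $d^2$ to $d$. Every exponent on this curve is optimal unless random polynomial systems are easier to refute than predicted. Two questions remain open. We do not know whether the upper bound holds for the log loss without a gradient bound, or whether the lower bound follows from a standard cryptographic assumption.

## Appendix A. SIEVE detailed analysis

### A.1 Proof of Lemma 4

Note that $B\ge64$, $\mu\le1$ and $\mu B=64$. We show that the invariant
$$S\succ0,\qquad Q\succ0,\qquad B\,JSJ^\top\preceq Q\tag{5}$$
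holds after every call to CLIP. It holds at initialization, and it implies $\mu I\preceq W\preceq2I$. We track the potential
$$\Psi(S,Q)=\log\det S-B\operatorname{Tr}(SJ^\top Q^{-1}J)+\mu\log\det Q .$$
The last term plays a role similar to the volumetric term of Jézéquel et al. (2022). The prediction is chosen to cancel the change of $\Psi$ that is linear in $v_t$, in the manner of Blackwell (1956).

**CLIP.** The new multiplier $S'$ satisfies $0\prec S'\preceq S$. The nonzero eigenvalues of $B\,Q^{-1/2}JS'J^\top Q^{-1/2}$ are those of $\min(I,C)$, so (5) is restored whenever $Q\succ0$. The potential changes by $\sum(\lambda-1-\log\lambda)\ge0$, summed over the eigenvalues $\lambda>1$ of $C$.

**Changing the certificate.** Suppose (5) holds and $Q'=Q^{1/2}(I+\Delta)Q^{1/2}$, with $\Delta$ symmetric and $\|\Delta\|\le1/2$. Then $Q'\succ0$. For $|z|\le1/2$, both $1-(1+z)^{-1}$ and $\log(1+z)$ are at least $z-2z^2$. Therefore
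$$\begin{aligned}\Psi(S,Q')-\Psi(S,Q)&=\big\langle W-\mu I,\ I-(I+\Delta)^{-1}\big\rangle+\mu\log\det(I+\Delta)\\&\ge\langle W,\Delta\rangle-2\|W^{1/2}\Delta\|_F^2 .\end{aligned}\tag{6}$$

**Centering.** A centering step leaves the form $Q[x]$ unchanged and has $\Delta=\varepsilon U/(8\|U\|_F)$. Since $\langle W,U\rangle=\|U\|_F^2$, inequality (6) shows that it raises $\Psi$ by at least $\varepsilon^2/8-4\varepsilon^2/64=\varepsilon^2/16$.

**The prediction.** When centering stops, $\|U\|\le\varepsilon\le\mu/2$, so
$$\tfrac\mu2I\preceq W-U\preceq3I.\tag{7}$$
The matrix $W-U$ is orthogonal to $Q^{-1/2}PQ^{-1/2}$ whenever $P[x]\equiv0$. Hence $\mathcal L$ is well defined, and by (7) it is positive on nonzero SOS forms. For every complex vector $\xi$, the form $S[x]\,|x|^D\,\xi^*Z(x)\xi$ is a product of SOS forms. Thus $\hat X_t\succeq0$. Its trace is one because $\operatorname{Tr}Z(x)=|x|^D$.

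**The update.** Write $V=V_t(\hat X_t)$ and $v=v_t$, and put
$$a=Q^{-1/2}JS^{1/2},\qquad b=Q^{-1/2}MS^{1/2}.$$
The update has $\Delta=-\frac12(ab^\top+ba^\top)+\frac14bb^\top$. By (5), $\|a\|^2\le1/B\le1/64$.

Since $\|V\|\le1$, both forms $|x|^D\pm v(x)=\|(I\pm V)^{1/2}\psi(x)\|_F^2$ are SOS. So is their product $|x|^{2D}-v^2$. Hence $\mathcal L(h^2v^2)\le\mathcal L(h^2|x|^{2D})$ for every real form $h$ of degree $k$. In matrix terms,
$$b^\top(W-U)\,b\preceq a^\top(W-U)\,a .$$
With (7), this gives $\|b\|^2\le6/(\mu B)<1/9$. In particular $\|\Delta\|\le1/2$.

Since $\langle V,\hat X_t\rangle=0$, we have $\mathcal L(S[x]\,|x|^Dv(x))=0$. This says $\langle W-U,ab^\top\rangle=0$, so
$$|\langle W,ab^\top\rangle|\le\varepsilon\|ab^\top\|_F\le\varepsilon N\le1/T.$$

Let $\sigma=\|W^{1/2}b\|_F$, so that $\|b\|_F\le\sigma/\sqrt\mu$. Then
$$\|W^{1/2}ab^\top\|_F\le\sqrt{\tfrac{2}{\mu B}}\,\sigma\le\frac\sigma5,\qquad\|W^{1/2}ba^\top\|_F\le\frac\sigma8,\qquad\|W^{1/2}bb^\top\|_F\le\frac\sigma3 .$$
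It follows that $\|W^{1/2}\Delta\|_F\le(\frac1{10}+\frac1{16}+\frac1{12})\sigma\le\sigma/4$. By (6), the update changes $\Psi$ by at least
$$-\frac1T+\frac{\sigma^2}4-\frac{\sigma^2}8\ge-\frac1T .$$
So (5) is maintained, and $\Psi\ge\Psi_0-1$ throughout the run, where $\Psi_0$ is the initial value.

**Proof of (2).** Let $F(x)=|x|^{2D}S_0[x]$. At all times,
$$Q[x]=(B+1)F(x)-\sum_sS_s[x]\Big(|x|^Dv_s(x)-\tfrac14v_s(x)^2\Big),\tag{8}$$
where the sum is over completed rounds. Since $Q\succ0$, this form is nonnegative. On the unit sphere that is (2).

**Proof of (3).** Let $\Lambda$ be the largest log-determinant of a positive definite Gram matrix of $F$; it is finite by Appendix B. For each $s$, the form
$$\tfrac54F+S_s[x]\big(|x|^Dv_s-\tfrac14v_s^2\big)=\tfrac54(S_0-S_s)[x]\,|x|^{2D}+S_s[x]\,|x|^D\big(|x|^D+v_s\big)+\tfrac14S_s[x]\big(|x|^{2D}-v_s^2\big)$$
is SOS. Put $\zeta=B+1+\frac54T$. By (8), $\zeta F-Q[x]$ is SOS, so it has a Gram matrix $P\succeq0$. Then $(Q+P)/\zeta$ is a positive definite Gram matrix of $F$, and
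$$\log\det Q\le\log\det(Q+P)\le\Lambda+N'\log\zeta .$$
For $T\ge2$ we have $e\zeta\le2800\,\kappa^2T\le(2\kappa T)^8$. The choice of $B$ then gives $\mu N'\log(e\zeta)\le N$. Therefore, at all times,
$$\Psi\le\log\det S+\mu(\Lambda-1)+N .$$
Under (5), the quantity $B\operatorname{Tr}(SJ^\top Q^{-1}J)$ is at most $N$. Initially $Q\succeq Q^\circ$, so
$$\Psi_0\ge\log\det S_0-N+\mu(\Lambda-1).$$
Combining these two bounds with $\Psi\ge\Psi_0-1$ gives $\log\det S\ge\log\det S_0-2N-1$, which implies (3).

**Termination.** The same two bounds and $S\preceq S_0$ give $\Psi\le\Psi_0+2N$. Hence a run makes at most $16(2N+1)/\varepsilon^2$ centering steps in total. ∎

### A.2 Proof of Lemma 5

Let $\rho=1/(2D\sqrt n\,T)$, and let $O$ be an orthogonal matrix whose first column is $u$. Draw $y$ uniformly from $[-\rho,\rho]^{n-1}$, set $z=O(1,y)$, and let $\nu$ be the law of $z/|z|$. The angle between $z$ and $u$ is at most $|y|\le1/(2DT)$, and $|z|^2\le2$.

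Let $\Omega=\mathbb E\,\mathbf m_j(z)\mathbf m_j(z)^\top$. The orthogonal group is compact, so it acts on forms of degree $j$ with determinant $\pm1$. We may therefore compute $\det\Omega$ with $O=I$.

The entries of $\mathbf m_j(1,y)$ are the monomials in $y$ of degree at most $j$. A unit triangular change of basis turns them into products of monic Legendre polynomials on $[-\rho,\rho]$, which are orthogonal. The monic Legendre polynomial of degree $i$ has mean square
$$\rho^{2i}\prod_{l=1}^i\frac{l^2}{4l^2-1}\ge\Big(\frac{\rho^2}4\Big)^i .$$
Hence $\det\Omega\ge(\rho^2/4)^{jN_j}$. By the inequality of arithmetic and geometric means,
$$\mathbb E_\nu S[x]\ge2^{-j}\operatorname{Tr}(S\Omega)\ge2^{-j}(\det S\,\det\Omega)^{1/N_j}\ge\Big(\frac{\rho^2}8\Big)^j(\det S)^{1/N_j}.$$
Finally, $8/\rho^2=32nD^2T^2$. ∎

## Appendix B. Implementing a run

Each centering step, prediction and update consists of linear algebra on matrices of size polynomial in $N'$ and the size of $Z$. The number of centering steps is polynomial in $N'$ and $T$ by Appendix A.1. It remains to compute $Q^\circ$.

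By Lemma 4 and induction on the generation, every seed satisfies $S_0\preceq I$ and $\log\det S_0\ge-3NK$. Hence $S_0\succeq e^{-3NK}I$.

Write $|x|^{2D}=\sum_wc_w\,w(x)^2$, where $w$ ranges over the monomials of degree $D$ and $c_w\ge1$. Then $\sum_wc_wM_wS_0M_w^\top$ is a Gram matrix of $F$. Every monomial of degree $k+D$ is divisible by some $w$, so $\sum_wM_wM_w^\top\succeq I$. This Gram matrix therefore has log-determinant at least $-3NN'K$.

On the unit sphere $F\le1$. Lemma 5 with $j=k+D$ thus gives $\Lambda\le N'(k+D)\log(32nD^2T^2)$.

The function $-\log\det$ is self-concordant. Damped Newton's method on the affine space of Gram matrices of $F$ reaches accuracy $1$ in a number of steps linear in the initial gap (Boyd and Vandenberghe, 2004, Sections 9.6 and 10.2). By the two bounds above, this gap is polynomial in $N'$ and $K$.
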